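# Flows through simultaneous transversal crossings: acyclic unique sink orientations and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a piecewise-$C^r$ vector field has a flow near a point where $n$ surfaces of discontinuity meet. We assume that every piece is transverse to every surface and that neighboring pieces cross their common surface in the same direction, so the crossing directions orient the edges of the $n$-cube. Trajectories are required to spend zero time on the surfaces. We prove that an orientation guarantees a piecewise-$C^r$ flow if and only if it is an acyclic unique sink orientation. Event-selected vector fields account for $2^n$ of these doubly exponentially many orientations. We also determine which orientations guarantee uniqueness of Filippov solutions. For acyclic unique sink orientations we give an algorithm that evaluates the Bouligand (or B-)derivative of the flow, and we show that this task is PSPACE-hard when the vector field is specified by a circuit. Finally, for rational vector fields that are constant on the orthants of $\mathbb R^{1100}$, we prove that uniqueness of solutions and existence of a continuous flow are undecidable, even with a fixed orientation and no sliding.

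**Key words.** discontinuous vector field, well-posedness, Bouligand derivative, unique sink orientation, undecidability

**AMS subject classifications.** 34A36, 34A12, 03D35, 52B05

## 1. Introduction

To linearize a system about a trajectory, one must know that nearby trajectories exist, are unique, and vary differentiably. For smooth systems this is automatic. It can fail when several discontinuous events occur at once, as when feet land together, relays switch together, or frictional contacts reverse together.

Burden, Sastry, Koditschek, and Revzen [4] proved that *event-selected* $C^r$ ($EC^r$) vector fields have piecewise-$C^r$ ($PC^r$) flows. Council, Revzen, and Burden [5] then showed how to evaluate the B-derivative of such a flow in polynomial time. The $EC^r$ hypothesis involves only signs: all $2^n$ pieces of the vector field must cross each surface in the same direction. It therefore excludes any system in which one event reverses the approach to another. This paper determines how far sign conditions can be relaxed, and shows that no effective condition covers all of the remaining cases.

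We consider vector fields whose pieces are transverse to the surfaces, with neighboring pieces crossing their common surface in the same direction. These directions orient the edges of the $n$-cube. Trajectories are required to spend zero time on the surfaces. There are three contributions.

1. **Classification** (Theorems 5.3 and 5.4). Every vector field with a given orientation has a $PC^r$ flow if and only if the orientation is acyclic and each face of the cube has exactly one sink. Any other orientation is realized by a piecewise-constant vector field with no continuous flow. Uniqueness of Filippov solutions is guaranteed if and only if each face of positive dimension has a direction in which all its edges agree.
2. **Evaluation** (Theorems 5.5 and 6.1). For acyclic unique sink orientations, the B-derivative can be evaluated by a walk of at most $2^n-1$ steps in the cube. For vector fields specified by circuits, evaluation is PSPACE-hard.
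3. **Undecidability** (Theorem 6.3). For one fixed orientation with $n=1100$, no algorithm decides whether a rational piecewise-constant vector field has unique solutions. This remains true under the promise that there is no sliding, and that the vector field has either a continuous piecewise-linear flow or no continuous flow at all.

We state the criterion and the algorithm in Section 2 and apply them in Section 3. Background is collected in Section 4, the classification is proved in Section 5, and the computational results are proved in Section 6.

Our results matter most when more than two surfaces meet, since the cases of one and two surfaces have been studied in detail [1, 7, 10, 20]. Treatments of general intersections commonly assume that solutions switch finitely often [7, §10], [15], whereas accumulating switches are a known source of nonuniqueness [16]. Oriented cubes are a standard tool for Glass networks [9]. Unique sink orientations arose in linear complementarity and linear programming [18, 19, 21]. Reachability and stability are undecidable for several classes of piecewise-linear systems [2, 3, 8]. We know of no earlier classification of the crossing patterns that guarantee a flow, and no earlier undecidability theorem for local uniqueness of solutions of piecewise-constant equations.

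## 2. Criterion and algorithm

### 2.1. Crossing vector fields

Let $r\ge1$ and $B_n=\{-1,+1\}^n$. Let $U\subset\mathbb R^d$ be an open neighborhood of $\rho$, and let $h\in C^r(U,\mathbb R^n)$ satisfy $h(\rho)=0$. Given $F_b\in C^r(U,\mathbb R^d)$ for every $b\in B_n$, let $F=F_b$ on the *cell*
$$D_b=\{x\in U: b_jh_j(x)>0\text{ for all }j\}.$$
Write $\eta_j=Dh_j(\rho)$ and $\Gamma(b)=F_b(\rho)$. The normals $\eta_j$ need not be independent, and some cells may be empty.

**Definition 2.1.** The vector field $F$ is *crossing $C^r$ at $\rho$* if, for each $j$ and $b$, the number $\eta_j\Gamma(b)$ is nonzero and its sign $o_j(b)$ does not depend on $b_j$.

We always shrink $U$ so that each $F_b$ is bounded and $Dh_j\cdot F_b$ has sign $o_j(b)$ throughout $U$.

A *trajectory* is an absolutely continuous curve in $U$ that, at almost every time, lies in a cell and satisfies $\dot x=F(x)$. An *event* is a time at which some $h_j$ vanishes. A *flow at $\rho$* is a map $\phi$, defined near $(0,\rho)$, such that each $\phi(\cdot,x)$ is a trajectory with $\phi(0,x)=x$.

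### 2.2. The criterion

Join two elements of $B_n$ by an edge of *direction* $j$ if they differ only in coordinate $j$. Declare this edge *outgoing* at $b$ when $b_jo_j(b)<0$, that is, when $F_b$ moves points of $D_b$ toward the $j$th surface. By Definition 2.1 each edge is outgoing at exactly one endpoint. We call $o$ the *orientation* of $F$.

A *face* of the cube is obtained by fixing some coordinates, and its *directions* are the others. The whole cube is a face. A *sink* of a face is a vertex with no outgoing edge in that face, and a *source* is a vertex with no incoming edge in it.

**Definition 2.2.** An orientation is a *unique sink orientation* (USO) if each face has exactly one sink. It is an *acyclic* USO (AUSO) if it also has no directed cycle. A face is *combed* if $o_j$ is constant on it for one of its directions $j$. An orientation is *combed* if all its faces of positive dimension are.

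The criterion for a $PC^r$ flow is that $o$ be an AUSO. Up to replacing some $h_j$ by $-h_j$, the $EC^r$ condition says that every $o_j$ is constant, which allows $2^n$ orientations. Letting each $o_j$ be an arbitrary function of $b_1,\dots,b_{j-1}$ already gives $2^{2^n-1}$ combed orientations, and all of these are AUSOs (Section 4.1).

### 2.3. The algorithm

Suppose $o$ is an AUSO with source $b^-$ and sink $b^+$. Consider a solution $x$ on $[0,t]$ with $x(s)=\rho$, $0<s<t$, and suppose $F$ is $C^r$ near its other points. Let $\Phi^-$ and $\Phi^+$ be the classical derivatives of the flow over $[0,s]$ and $[s,t]$, computed with $F_{b^-}$ and $F_{b^+}$ in place of $F$ near $\rho$. We will show that
$$D\phi_t(x(0);\delta x)=\Phi^+\,B(\Phi^-\delta x),\tag{2.1}$$
where $B$ is evaluated as follows.

> **Algorithm 1:** $B(\delta)$
>
> 1. Set $b\leftarrow b^-$, $\xi\leftarrow\delta$, and $\delta t\leftarrow0$.
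> 2. While $b\ne b^+$:
>    - for each direction $j$ outgoing at $b$, set $\tau_j\leftarrow-\eta_j\xi/(\eta_j\Gamma(b))$;
>    - choose such a $j$ with least $\tau_j$;
>    - set $\delta t\leftarrow\delta t+\tau_j$, then $\xi\leftarrow\xi+\tau_j\Gamma(b)$, then $b_j\leftarrow-b_j$.
> 3. Return $\xi-\delta t\,\Gamma(b^+)$.

This is the algorithm of [5], with outgoing edges in place of surfaces not yet crossed. It follows a directed path, so it stops within $2^n-1$ steps. Each step takes $O(nd)$ arithmetic operations and one evaluation of $\Gamma$.

## 3. Applications

### 3.1. Piecewise-constant vector fields

The canonical examples are
$$\dot x=\Gamma(\operatorname{sign}x),\qquad x\in\mathbb R^n,\tag{3.1}$$
with $h(x)=x$ and $\rho=0$. Their trajectories are preserved by the scaling $x(t)\mapsto x(\alpha t)/\alpha$, $\alpha>0$.

Take $n=3$ and let $R(c_1,c_2,c_3)=(c_3,c_1,c_2)$. Consider the octants $P_k=R^k(+,-,-)$ and $Q_k=R^k(+,+,-)$, with $k$ taken modulo $3$. For $\pi\in\{0,1\}$, define the *clock*
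$$\dot c=\begin{cases}R^k(4+\pi,\,1,\,-4)&\text{in }P_k,\\ R^k(-1,\,1+\pi,\,\tfrac14)&\text{in }Q_k,\\ (1,1,1)&\text{in }(-,-,-)\text{ and }(+,+,+).\end{cases}\tag{3.2}$$
Here $\dot c_1<0$ exactly when $c_2>0>c_3$, and likewise cyclically. Thus $\dot c_1>0$ whenever $c_3>0$, and $\dot c_2>0$ whenever $c_3<0$. By symmetry, every proper face of positive dimension is combed. The whole cube has the single sink $(+,+,+)$, so the orientation is a USO. It contains the cycle $P_0,Q_0,P_1,Q_1,P_2,Q_2$. Since $c_1+c_2+c_3$ increases in every octant, sliding is impossible even at the origin.

When $\pi=0$, the polygon with successive vertices
$$c(9\cdot2^k)=2^kR^k(4,-1,0),\qquad c(10\cdot2^k)=2^kR^k(8,0,-4),\qquad k\in\mathbb Z,\tag{3.3}$$
is a trajectory leaving the origin at time $0$. So is $t\mapsto(t,t,t)$. Hence unique sinks and absence of sliding do not preclude branching.

Negating the first component of (3.2) reverses all edges of direction $1$. The result is a USO whose edges all respect the order
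$$(+,-,+),\ (+,-,-),\ (-,-,-),\ (-,+,-),\ (+,+,-),\ (+,+,+),\ (-,+,+),\ (-,-,+).$$
It is therefore an AUSO, although it is not combed.

### 3.2. Mechanical systems subject to dry friction

Consider a mechanism with $n$ planar frictional contacts,
$$M(q)\ddot q=f(q,\dot q)-\sum_{j=1}^n\mu_j(q,\dot q)\,\operatorname{sign}\big(w_j(q)^\top\dot q\big)\,w_j(q).$$
The data are smooth, $M$ is symmetric positive definite, and the friction magnitudes $\mu_j$ are positive. The vectors $w_j$ may be linearly dependent. Suppose all slip velocities $w_j^\top\dot q$ vanish at the state $\rho$. With $h_j=\mu_j(\rho)\,w_j(q)^\top\dot q$ we have
$$\gamma(b):=Dh(\rho)\Gamma(b)=a-Ab,\qquad A_{ij}=\big(\mu_i\mu_j\,w_i^\top M^{-1}w_j\big)(\rho),$$
for some $a\in\mathbb R^n$. The matrix $A$ is symmetric positive semidefinite. Definition 2.1 says that no contact can stick while the others slip:
$$\Big|a_j-\sum_{i\ne j}A_{ji}b_i\Big|>A_{jj}\quad\text{for all }j\text{ and }b.\tag{3.4}$$

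Under (3.4) the orientation is an AUSO. Along a directed edge $b\to b'$ of direction $j$, the function $\frac12b^\top Ab-a^\top b$ decreases by $|\gamma_j(b)+\gamma_j(b')|>0$. So there are no cycles, and each face has a sink $b$. Let $Z$ be the set of directions of that face, and let $\lambda\ne b$ lie in its convex hull. Then
$$\sum_{j\in Z}(b_j-\lambda_j)\gamma_j(\lambda)=\sum_{j\in Z}(b_j-\lambda_j)\gamma_j(b)+(b-\lambda)^\top A(b-\lambda)>0.$$
The left side would be negative if $\lambda$ were a second sink. It would be zero if $\gamma_j(\lambda)=0$ for all $j\in Z$, so sliding is excluded as well.

By Theorem 5.3 and Section 4.3, condition (3.4) implies that Filippov solutions near $\rho$ are unique and form a $PC^\infty$ flow. The $EC^r$ condition can fail here. For $A=\left(\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right)$ and $a=(0,8)$, condition (3.4) holds, but $\gamma_1(b)=-b_1-2b_2$ takes both signs.

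## 4. Background

### 4.1. Unique sink orientations

In a USO, the map sending a vertex of a face to its set of outgoing directions in that face is a bijection onto the subsets of the face's directions [19]. In particular, each face has exactly one source. Reversing all edges of one direction preserves the USO property [19].

A combed orientation is an AUSO, by induction on dimension. Indeed, a combed face splits into two facets with all connecting edges pointing from the first to the second. Any cycle lies in one facet, and the sinks of the face are those of the second facet.

The *face at* $x\in U$ is $\{b: b_jh_j(x)\ge0\text{ for all }j\}$. Its set of directions is $Z(x)=\{j:h_j(x)=0\}$.

### 4.2. Piecewise-differentiable functions

A function is $PC^r$ if it is continuous and, locally, its value at each point is that of one of finitely many $C^r$ *selection functions*. Its directional derivative at a point is then a continuous piecewise-linear first-order approximation, called the B-derivative [17, Ch. 4].

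### 4.3. Filippov solutions

By a *Filippov solution* [7] we mean an absolutely continuous curve that satisfies
$$\dot x\in\operatorname{conv}\{F_b(x): b\text{ in the face at }x\}$$
almost everywhere. Every trajectory is a Filippov solution. We say there is *no sliding* if, for each face with direction set $Z\ne\emptyset$,
$$0\notin\operatorname{conv}\{(\eta_j\Gamma(b))_{j\in Z}: b\text{ in the face}\}.\tag{4.1}$$
In that case every Filippov solution near $\rho$ is a trajectory. The reason is that (4.1) persists near $\rho$, while the derivative of $h_j\circ x$ vanishes almost everywhere on its zero set. Combed faces satisfy (4.1).

### 4.4. The sampled vector field

Following [4, 5], the *sampled* vector field on $\mathbb R^d$ equals $\Gamma(b)$ on the cone $\{\xi:b_j\eta_j\xi>0\text{ for all }j\}$. It has the same orientation as $F$.

### 4.5. Two hard problems

A Turing machine is *immortal* if it runs forever from some state and some tape contents, which need not be eventually blank. Otherwise it is *mortal*. Hooper [11] proved that immortality of deterministic one-tape machines is undecidable.

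Suppose we are given circuits for a permutation $g$ of $\{0,1\}^k$ and for its inverse, a string $w$, and an integer $N$ in binary. Computing $g^N(w)$ from these data is PSPACE-hard [6].

## 5. Classification

Throughout this section $F$ is crossing $C^r$ at $\rho$. The definition of the orientation gives the following fact.

$(\ast)$ The integral curve of $F_b$ through $x$ lies in $D_b$ for small positive times if and only if $b$ is a sink of the face at $x$. The same holds for negative times and sources.

### 5.1. Trajectories with boundedly many events

**Lemma 5.1.** *Let $x^k$ be trajectories with at most $N$ events each, and let $I$ be a compact interval.*

1. *If the $x^k$ map $I$ into a fixed compact subset of $U$, then a subsequence converges uniformly on $I$ to a trajectory.*
2. *If $\alpha_k\downarrow0$ and the curves $(x^k(\alpha_k\,\cdot)-\rho)/\alpha_k$ are uniformly bounded on $I$, then a subsequence of these curves converges uniformly to a trajectory of the sampled vector field.*

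*Proof.* In both cases the curves are uniformly Lipschitz. Pass to a subsequence along which the curves converge, the sequence of visited cells is constant, and the event times converge. In case 1, on each interval between distinct limiting event times, the limit solves $\dot x=F_b(x)$ and satisfies $b_jh_j(x)\ge0$ for all $j$. Each $h_j$ is strictly monotone along $F_b$, so these inequalities are strict in the interior of the interval. Case 2 is the same, with $\Gamma(b)$ and $\eta_j$ in place of $F_b$ and $h_j$. ∎

The hypothesis of the next lemma concerns only trajectories already known to have finitely many events.

**Lemma 5.2.** *Suppose $o$ is a USO, and every trajectory with finitely many events has at most $N$ of them. Then every trajectory has at most $N$ events, exactly one maximal trajectory passes through each point of $U$, and the flow at $\rho$ is $PC^r$.*

*Proof.* *Events do not accumulate.* Suppose the set $\mathcal A$ of accumulation points of the events of a trajectory $x$ is nonempty. It is closed and has measure zero. Choose $t_0\in\mathcal A$ for which $Z=Z(x(t_0))$ has the fewest elements. Choose a compact interval $J$, a neighborhood of $t_0$ in the domain of $x$, on which no $h_j$ with $j\notin Z$ vanishes. By minimality, $Z(x(t))=Z$ for all $t\in\mathcal A\cap J$.

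Compact subintervals of a component of $J\setminus\mathcal A$ contain finitely many events, so the whole component contains at most $N$. If $\mathcal A\cap J=\{t_0\}$, then $J$ contains finitely many events, a contradiction. Otherwise some component $(t_1,t_2)$ has both endpoints in $\mathcal A$. Just after $t_1$ the trajectory lies in a single cell $D_b$, and $b$ is the sink of the face at $x(t_1)$ by $(\ast)$. In that cell $|h_j|$ increases for every $j\in Z$. So there is no later event in $J$, which contradicts $t_2\in\mathcal A$.

*Existence and uniqueness.* Since events are isolated, $(\ast)$ forces a trajectory to leave each point along the sink of its face and to arrive along the source. This proves uniqueness. Following sinks forward and sources backward constructs a trajectory. Because of the bound $N$, it can be continued for as long as it stays in $U$. So the flow $\phi$ is defined near $(0,\rho)$. It is continuous by Lemma 5.1(1) and uniqueness.

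*Selection functions.* As in [4], we compose smooth flows with times to impact. Let $\phi^b$ be the flow of $F_b$. Since $\eta_j\Gamma(b)\ne0$, the equation $h_j(\phi^b(\tau,x))=0$ has a unique small solution $\tau=\tau^b_j(x)$ for $x$ near $\rho$. This solution is $C^r$ and vanishes at $\rho$. Given cells $b^0,\dots,b^k$ and indices $j_1,\dots,j_k$ with $k\le N$, put $x_0=x$ and
$$t_i=\tau^{b^{i-1}}_{j_i}(x_{i-1}),\qquad x_i=\phi^{b^{i-1}}(t_i,x_{i-1}),\qquad\psi(t,x)=\phi^{b^k}\Big(t-\sum_it_i,\ x_k\Big).$$
These finitely many maps $\psi$ are $C^r$ on a common neighborhood of $(0,\rho)$. For $(t,x)$ near $(0,\rho)$, list the cells visited between times $0$ and $t$, and choose one vanishing $h_j$ at each intervening event. The corresponding $\psi$ satisfies $\psi(t,x)=\phi(t,x)$. Hence $\phi$ is $PC^r$. ∎

### 5.2. Orientations that guarantee a flow

**Theorem 5.3.** *For an orientation $o$ of the $n$-cube, the following are equivalent.*

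- (a) *The orientation $o$ is an AUSO.*
- (b) *For all $d$ and $r\ge1$, every vector field on $\mathbb R^d$ that is crossing $C^r$ at $\rho$ with orientation $o$ has unique trajectories near $\rho$ and a $PC^r$ flow at $\rho$.*
- (c) *Every vector field (3.1) with orientation $o$ has a continuous flow at $0$.*

*If these fail, then some vector field (3.1) with orientation $o$ has branching trajectories in every neighborhood of $0$.*

*Proof.* (a)⇒(b). Consider a trajectory with finitely many events. By $(\ast)$, at each event interior to its domain it passes from the source to the sink of a face of positive dimension. In an AUSO, following outgoing edges within a face always leads to its sink. Hence successive cells are joined by nontrivial directed paths, and by acyclicity no cell is visited twice. Lemma 5.2 applies with $N=2^n+1$.

(b)⇒(c) is immediate.

(c)⇒(a). Suppose $o$ is not an AUSO. Let $\sigma$ be a minimal face on which it is not an AUSO, and let $Z$ be the set of directions of $\sigma$. Let $x^*\in\mathbb R^n$ be any point whose face is $\sigma$. Such points exist in every neighborhood of $0$. We construct $\Gamma$ with two trajectories leaving $x^*$.

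If $\sigma$ is acyclic, then it has a sink, and by minimality it has at least two. Take $\Gamma_j(b)=o_j(b)$ and use $(\ast)$.

Otherwise let $(b^k)_{k\in\mathbb Z}$ be a simple directed cycle in $\sigma$, of period $L$. By minimality it uses every direction in $Z$. We build a curve $y:(0,\infty)\to\mathbb R^Z$ that is affine, with the signs of $b^k$, on each interval $(2^k,2^{k+1})$.

Fix $j\in Z$, and let $p<q$ be consecutive indices $k$ with $b^k_j\ne b^{k-1}_j$. Direction $j$ is incoming at $b^p$ and outgoing at $b^{q-1}$, so $q\ge p+2$. Set
$$y_j(2^p)=y_j(2^q)=0,\qquad y_j(2^{p+1})=2^pb^p_j.$$
For $p<k<q-1$, let $y_j(2^{k+1})$ be twice $y_j(2^k)$ if direction $j$ is incoming at $b^k$, and half of it otherwise.

The slope of $y_j$ on $(2^k,2^{k+1})$ then has sign $o_j(b^k)$. Moreover $y(2^Lt)=2^Ly(t)$, so the slopes have period $L$ in $k$, and $y(t)\to0$ as $t\to0$. Since the cycle is simple, we may define $\Gamma_j(b^k)$ to be this slope. Let every remaining entry $\Gamma_j(b)$ equal $o_j(b)$. Coordinates outside $Z$ keep their signs near $x^*$. So, for small $t$, both $y(t)$ and $y(2t)/2$ are the $Z$-components of trajectories leaving $x^*$.

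In either case we have trajectories $x^1,x^2$ from $x^*$ that lie in different cells at almost every small positive time. At small positive times they pass only through points whose faces are proper faces of $\sigma$. These faces are AUSOs, so trajectories are locally unique at those points by (a)⇒(b). Any flow therefore satisfies
$$\phi(t,x^i(s))=x^i(s+t)\quad\text{for small }s,t>0.\tag{5.1}$$
If $\phi$ were continuous, letting $s\to0$ would give $x^1(t)=x^2(t)$, a contradiction. ∎

**Theorem 5.4.** *Every crossing $C^r$ vector field with orientation $o$ has unique Filippov solutions near $\rho$ if and only if $o$ is combed. These solutions then form a $PC^r$ flow.*

*Proof.* A combed orientation is an AUSO and permits no sliding, so Theorem 5.3 and Section 4.3 give sufficiency.

If $o$ is not an AUSO, Theorem 5.3 supplies branching trajectories. Suppose $o$ is an AUSO with an uncombed face $\sigma$, whose set of directions is $Z\neq\emptyset$. Each $o_j$ with $j\in Z$ takes both signs on $\sigma$. We can therefore choose magnitudes in (3.1) so that $\sum_{b\in\sigma}\Gamma_j(b)=0$ for all $j\in Z$. From a point whose face is $\sigma$, motion with the mean of the velocities $\{\Gamma(b)\}_{b\in\sigma}$ is a Filippov solution for a short time. It differs from the trajectory that enters the sink of $\sigma$. ∎

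### 5.3. B-derivative of the flow

**Theorem 5.5.** *In the setting of Section 2.3, where $o$ is an AUSO, the B-derivative of the flow is given by (2.1) and Algorithm 1.*

*Proof.* By Theorem 5.3 and scaling, the sampled vector field has unique trajectories on all of $\mathbb R^d$. All directions are outgoing at $b^-$, so the line $\delta+\tau\Gamma(b^-)$ lies in the cone of $b^-$ for $\tau\ll0$. Let $\tilde x$ be the sampled trajectory that begins along this line.

The first step of the algorithm finds the first event of $\tilde x$. From then on $b$ belongs to the face at $\xi$, and every $\tau_j$ is nonnegative. If $b$ is not the sink of that face, the algorithm takes a step of duration zero along an edge of the face. By acyclicity it reaches the sink, and it then advances to the next event of $\tilde x$, if there is one. At termination, therefore,
$$\tilde x(-T)=\delta-T\Gamma(b^-),\qquad\tilde x(T)=B(\delta)+T\Gamma(b^+)\qquad\text{for all large }T.\tag{5.2}$$

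Now let $\delta=\Phi^-\delta x$, and fix $T$ so large that the points in (5.2) lie in the cones of $b^-$ and $b^+$. Let $x_\alpha$ be the solution starting at $x(0)+\alpha\,\delta x$. If $F$ is replaced by $F_{b^-}$ near $\rho$, the solution from this initial point is at
$$\rho+\alpha\tilde x(-T)+o(\alpha)\in D_{b^-}$$
at time $s-\alpha T$. Every $|h_j|$ increases in backward time in $D_{b^-}$, so this solution agrees with $x_\alpha$ until then.

Lemma 5.1(2) and uniqueness of $\tilde x$ give
$$x_\alpha(s+\alpha T)=\rho+\alpha\tilde x(T)+o(\alpha)\in D_{b^+}.$$
After this time $x_\alpha$ follows $F_{b^+}$ while it is near $\rho$. By (5.2), that integral curve of $F_{b^+}$ is at $\rho+\alpha B(\delta)+o(\alpha)$ at time $s$. Applying the smooth flow over $[s,t]$ yields (2.1). ∎

## 6. Computation

### 6.1. Evaluating the B-derivative

**Theorem 6.1.** *Computing $B(\delta)$ for (3.1), given $\delta\in\mathbb Z^n$ and a circuit for $\Gamma:B_n\to\{-1,+1\}^n$, is PSPACE-hard. This holds even when the orientation is combed.*

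*Proof.* We use a counter with the orientation of the Klee–Minty cube [12]. The system $\dot c_j=\prod_{i<j}\operatorname{sign}c_i$, $1\le j\le m$, has the trajectory
$$c_1=t,\qquad c_j=|c_{j-1}|-2^{m-j}\quad(j\ge2).$$
Its events are the integers in $[-T,T]$, where $T=2^{m-1}-1$. It visits every orthant once, so the bound on the number of steps in Algorithm 1 is attained. Call the $2^m-2$ bounded intervals between events *ticks*. The current tick is computable from $\operatorname{sign}c$ in polynomial time by unfolding the absolute values.

Given $g,g^{-1},w,N$ as in Section 4.5, take the least $m$ with $2^m-2\ge16N$. Add two banks $X,Y$ of $k$ coordinates each, in which $-2$ and $+2$ represent the bits $0$ and $1$. The four stages
$$Y\leftarrow Y+g(X),\qquad X\leftarrow X-g^{-1}(Y),\qquad X\leftarrow X+Y,\qquad Y\leftarrow Y-X$$
take $(w,0)$ to $(g(w),0)$. Allot four ticks to each stage. A coordinate to which $1$ is added has velocity $+1$ throughout the stage, and one from which $1$ is subtracted has velocity $-1$. All other bank coordinates have velocities $+1,-1,+1,-1$, so they keep their signs. Repeat this $N$ times. Alternate velocities in the remaining ticks, and use velocity $+1$ in the counter's first and last orthants.

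Within a tick, one bank has constant velocities, and the other has velocities determined by the signs of the first. Thus any face is combed by its least counter direction if it has one. Failing that, it is combed by a direction in the bank with constant velocities, and otherwise by any of its directions.

Take the trajectory whose banks hold $(w,0)$ at time $-T$. It equals $\delta+t\Gamma(b^-)$ for $t\le-T$, where $\delta$ is an explicit integer vector of polynomial bit length. By (5.2) it equals $B(\delta)+t\Gamma(b^+)$ for $t\ge T$. So $g^N(w)$ can be read from $B(\delta)$. ∎

### 6.2. An undecidable recurrence

We will store numbers in event times, as in networks of spiking neurons [13]. Such times naturally obey recurrences of the form
$$x_j^{k+1}=f_j(x_j^k)+\sum_{i<j}g_{ji}(x_i^{k+1})+\sum_{i>j}g_{ji}(x_i^k),\qquad x_j^k\in W_j,\quad k\in\mathbb Z.\tag{6.1}$$
Here each $W_j$ is a nondegenerate compact interval, the functions are continuous and piecewise affine, each $f_j$ has positive slopes, and all data are rational. The *breakpoints* of variable $i$ are the endpoints of $W_i$ and the points where some function of $x_i$ changes slope.

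The next lemma encodes stacks as real numbers in the manner of Moore [14], and follows [3] in using immortality to handle all initial conditions. The machine's program is stored in one rational number, which keeps the number of breakpoints bounded.

**Lemma 6.2.** *From a Turing machine one can compute a recurrence (6.1), with $8$ variables and at most $1082$ breakpoints in total, that has a bi-infinite solution if and only if the machine is immortal.*

*Proof.* *Step 1: two stacks.* Encode states and tape symbols by binary words of a common length. Stack 1 holds the tape to the left of the head. Stack 2 holds the state, then the scanned symbol, then the rest of the tape. Each transition becomes a *rule*, which is a sequence of pops of specified bits followed by pushes. A transition that moves left gives one rule for each possible neighboring symbol.

The machine is immortal if and only if some infinite sequence of rules can be executed from some pair of infinite binary stacks. For the reverse implication, note that a block encoding no symbol is never popped, so it can be replaced by a blank.

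Use ten letters, numbered $0,\dots,9$: the eight stack operations and two separators, $\#$ and $\ast$. If the rules are $r_1,\dots,r_m$, where we may assume $m\ge1$, let
$$w=\#\,r_1\ast r_2\ast\cdots\ast r_m.$$
Let $\ell$ be the length of $w$. Let $w_0w_1\cdots$ be its periodic repetition, and put $\omega=\sum_{k\ge0}2w_k20^{-k-1}\in\mathbb Q\cap[0,1]$.

*Step 2: twenty controls and five registers.* A *control* $v$ consists of a letter $a$ and a flag in $\{0,1\}$. A control may follow $v$ if its letter is a separator or its flag equals that of $v$. Thus each control has $12$ successors. Controls act on five registers as follows.

- The registers $z_1,z_2$ lie in $[0,1]$. With flag $1$, pushing the bit $s$ on stack $i$ acts by $z_i\mapsto(z_i+2s)/3$, and popping it acts by $z_i\mapsto3z_i-2s$. Otherwise $z_i$ is unchanged.
- The register $z_3$ lies in $[0,1]$ and must equal $\omega$ when the letter is $\#$. It is updated by $z_3\mapsto20z_3-2a$.
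- The registers $z_4,z_5$ lie in $[-1,1]$, and every control adds $1/\ell$ to both. In addition, $\#$ subtracts $1$ from $z_4$, and a separator with flag $1$ subtracts $1$ from $z_5$.

So control $v$ requires $z_i$ to lie in a compact interval $I_{i,v}\subset[-1,1]$, possibly a point. It applies an increasing affine map $A_{i,v}$, and $|A_{i,v}|\le20$ on $I_{i,v}$. A *run* is a sequence of controls and register values obeying these conditions.

Suppose the machine is immortal. Read the letters $www\cdots$, and in each copy of $w$ flag the one applicable rule together with its preceding separator. Represent a stack $s_0s_1\cdots$ by $\sum_k2s_k3^{-k-1}$, and start with $z_3=\omega$ and $z_4=z_5=0$. This gives an infinite run. A limit of its shifts is a bi-infinite run.

Conversely, consider an infinite run. Since $z_4$ is bounded, $\#$ occurs. The intervals $[2a/20,(2a+1)/20]$ are disjoint, so $z_3$ determines the letter, and from that time on the letters spell $www\cdots$. Flags change only at separators, so each rule is executed in full or skipped. Since $z_5$ is bounded, infinitely many rules are executed. Associate with $z\in[0,1]$ the maximal word, finite or infinite, that can be popped from it without leaving $[0,1]$. Pushes and pops act on these words as they do on stacks. Padding finite words with zeros shows that the machine is immortal.

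*Step 3: the recurrence.* Number the controls $0,\dots,19$ and put $J_v=[2v/40,(2v+1)/40]$. We use variables $X_1,\dots,X_5,Y^-,Y^+$, in that order, with the allowed sets
$$K_i=\bigcup_v(I_{i,v}+3v),\qquad K^-=\bigcup_vJ_v,\qquad K^+=\bigcup_{v'\text{ may follow }v}\frac{2v+J_{v'}}{40}.$$
Each union is disjoint. Let $\mathrm{first}=v$ on $J_v$, and let $\mathrm{second}=v'$ on $(2v+J_{v'})/40$. Define the strictly increasing function $f_i$ on $K_i$ by $f_i(z+3v)=A_{i,v}(z)+200v$. Impose
$$\begin{aligned}X_i^{k+1}&=f_i(X_i^k)-200\,\mathrm{first}(Y^{+,k})+3\,\mathrm{second}(Y^{+,k}),\\ Y^{-,k+1}&=\big(Y^{-,k}+2\,\mathrm{first}(Y^{+,k})\big)/40,\\ Y^{+,k+1}&=40\,Y^{+,k}-2\,\mathrm{first}(Y^{-,k+1}).\end{aligned}$$
A bi-infinite run $(v^k,z^k)$ gives a solution in the allowed sets, namely
$$X_i^k=z_i^k+3v^k,\qquad Y^{-,k}=\sum_{l\ge1}2v^{k-l}40^{-l},\qquad Y^{+,k}=\sum_{l\ge0}2v^{k+l}40^{-l-1}.$$

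Conversely, take a solution in the allowed sets and put $v^k=\mathrm{first}(Y^{+,k})$. The last two equations give $v^{k+1}=\mathrm{second}(Y^{+,k})$. If $X_i^k\in I_{i,v}+3v$ with $v\ne v^k$, then $|X_i^{k+1}|\ge200-20-57$. This is impossible because $K_i\subset[-1,58]$. Hence $z_i^k=X_i^k-3v^k$ defines a run.

Finally, replace each allowed set by its convex hull, and extend the functions by affine interpolation. Place an eighth variable $E\in[0,1]$ first in the order. Let $E^{k+1}-E^k$ be the sum of the distances of the other seven variables, at step $k$, from their allowed sets. The result has the form (6.1). Along any solution these distances are summable, so a limit of shifts of that solution lies in the allowed sets.

An allowed set with $c$ components contributes at most $3c$ breakpoints. The total is at most $3(6\cdot20+240)+2=1082$. ∎

### 6.3. Deciding whether a flow exists

**Theorem 6.3.** *Let $n=1100$. There are a USO $o$ of the $n$-cube and an algorithm that assigns to each Turing machine a map $\Gamma:B_n\to\mathbb Q^n$, with orientation $o$ and no sliding, such that the following hold.*

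1. *If the machine is mortal, then the Filippov solutions of (3.1) are unique in both time directions and form a continuous piecewise-linear flow.*
2. *If the machine is immortal, then (3.1) has more than one trajectory leaving the origin and has no continuous flow there.*

*Consequently uniqueness of solutions, existence of a continuous flow, and existence of a $PC^r$ flow are each undecidable for this class.*

*Proof.* We couple the recurrence of Lemma 6.2 to the clock (3.2). Any error in the computation will push the clock irreversibly past the spiral (3.3).

*Step 1: the vector field.* After an increasing rational affine change of each variable, we may assume that $W_1,\dots,W_8$ are disjoint and lie in $(0,1)$ in this order. Choose rationals
$$0=\mu_0<\mu_1<\dots<\mu_{1089}<\mu_{1090}=1$$
that include all breakpoints. For $S\subset\{1,\dots,8\}$, define
$$G_j(\theta,S)=\begin{cases}1,&\theta\in W_j,\ j\notin S,\\ f_j'(\theta),&\theta\in W_j,\ j\in S,\\ C+g_{ji}'(\theta),&\theta\in W_i,\ i\ne j,\ i\in S,\\ C,&\text{otherwise},\end{cases}$$
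which is constant in $\theta$ on each interval $(\mu_\nu,\mu_{\nu+1})$. Also define
$$\Delta_j=C(1-|W_j|)+f_j(\max W_j)-\min W_j+\sum_{i\ne j}g_{ji}(\max W_i).$$
Choose the integer $C$ so large that all $G_j$ and $\Delta_j$ are positive.

The state consists of $3$ *clock* coordinates, $8$ *variable* coordinates, and $1089$ *marker* coordinates. Variables and markers together are called *data*. The $l$th marker is assigned the constant $\Delta=1+7\mu_l$. Given a sign pattern $b$, let $S$ be its set of positive variables. Let $\nu$ be its number of positive markers, and let $\bar\theta$ be the midpoint of $(\mu_\nu,\mu_{\nu+1})$. The data velocities depend on the clock's octant as follows.

- In $Q_0$, markers have velocity $1$. Variable $j$ has velocity $G_j(\bar\theta,S)$ if $j\in S$, and $G_j(\bar\theta,S)/8$ otherwise.
- In $P_0$ and $P_1$, all data have velocity $-\kappa$.
- In $Q_1$, $P_2$, and $Q_2$, a data coordinate with constant $\Delta$ has velocity $-\frac2{13}(\Delta-\frac54\kappa)$.
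- In the remaining two octants, all data have velocity $-1$.

Let $\kappa_0$ be the least data velocity in $Q_0$ multiplied by $\min(\mu_1,1-\mu_{1089})$. We choose a positive rational $\kappa$ smaller than $\kappa_0$ and smaller than $\frac45\Delta$ for every data coordinate.

The clock obeys (3.2) with a *penalty* $\pi=\pi(b)$. The penalty is $1$ in the following cases and $0$ otherwise.

- The clock is in $P_0$ and some data coordinate is positive.
- The clock is in $P_1$ and some data coordinate is negative.
- The clock is in $Q_0$, and some variable $j$ is positive with $\bar\theta<\min W_j$ or negative with $\bar\theta>\max W_j$.

*Step 2: the orientation.* The signs of all velocities depend only on the clock's octant, and not on the machine. Thus (3.1) is crossing, with a fixed orientation $o$. In any face, a sink must have its clock signs at the unique sink of the corresponding clock face, and its free data signs are then determined. So $o$ is a USO.

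A face of positive dimension that lacks some clock direction is combed. It is combed by a clock direction if it has one, and by any data direction otherwise. On the remaining faces (4.1) holds, because the clock velocities have positive sum. So there is no sliding.

*Step 3: faithful trajectories.* Call a trajectory on $(0,\infty)$ *faithful* if its clock is (3.3). Along such a trajectory $\pi=0$ almost everywhere. We claim that a faithful trajectory exists if and only if (6.1) has a bi-infinite solution.

Along (3.3), if a visit to $Q_0$ lasts $L$, then the next visits to $P_1,Q_1,P_2,Q_2,P_0,Q_0$ last
$$L/4,\quad2L,\quad L/2,\quad4L,\quad L,\quad8L.$$
Each data coordinate therefore falls by $\Delta L$ between the two visits to $Q_0$. Parameterize each visit to $Q_0$ affinely by $\theta\in[0,1]$.

Take a faithful trajectory. Since the penalty vanishes in $P_0$ and $P_1$, each data coordinate has exactly one zero $\theta^k\in[0,1]$ during the $k$th visit to $Q_0$. Its net change between these zeros is $0$. For the $l$th marker this reads
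$$(1-\theta^k)+8\theta^{k+1}=1+7\mu_l,\qquad\text{that is,}\qquad\theta^{k+1}-\mu_l=(\theta^k-\mu_l)/8.$$
The only bounded bi-infinite solution is $\theta^k\equiv\mu_l$. Thus $\theta$ and $\bar\theta$ lie in the same interval $(\mu_\nu,\mu_{\nu+1})$ at almost every time in $Q_0$.

Vanishing of the penalty in $Q_0$ now says that the zero $\theta_j^k$ of variable $j$ lies in $W_j$. With $S^k(\theta)=\{i:\theta_i^k<\theta\}$, the balance for variable $j$ is
$$\int_{\theta_j^k}^1G_j(\theta,S^k(\theta))\,d\theta+\int_0^{\theta_j^{k+1}}G_j(\theta,S^{k+1}(\theta))\,d\theta=\Delta_j.\tag{6.2}$$
The first integral covers the intervals $W_i$ with $i>j$, and the second covers those with $i<j$. The left side therefore equals
$$\Delta_j+\theta_j^{k+1}-f_j(\theta_j^k)-\sum_{i<j}g_{ji}(\theta_i^{k+1})-\sum_{i>j}g_{ji}(\theta_i^k).$$
So (6.2) is exactly (6.1).

Conversely, take a bi-infinite solution of (6.1). Use it for the zeros of the variables in $Q_0$, and use the $\mu_l$ for the zeros of the markers. Integrate the prescribed velocities along the clock (3.3). The balance equations show that successive pieces join continuously. At the start of a visit to $Q_0$ of length $L$ all data are at most $-\kappa_0L$, and at its end they are at least $\kappa_0L$. Since $\kappa<\kappa_0$, they are negative throughout the preceding visit to $P_0$ and positive throughout the following visit to $P_1$. The penalty vanishes, so the curve is a faithful trajectory. This proves the claim.

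*Step 4: the immortal case.* By Lemma 6.2 and Step 3 there is a faithful trajectory. Its speed is bounded and each coordinate vanishes during every turn of the clock, so it tends to the origin as $t\to0$. A second trajectory leaves the origin along the sink of $o$. For $t>0$ both have nonzero clock, so the faces they meet are AUSOs by Step 2. Theorem 5.3 gives local uniqueness along both. The argument using (5.1) then excludes a continuous flow.

*Step 5: the mortal case.* Consider a trajectory with finitely many events. Its clock never returns to $(-,-,-)$ and never leaves $(+,+,+)$. From $P_k$ it passes to $Q_k$, and from $Q_k$ it passes to $P_{k+1}$ or $(+,+,+)$. During one visit to an octant, each data coordinate is strictly monotone. To bound the number of events, it thus suffices to bound the number of visits to the octants $P_k$.

Suppose the clock enters $P_k$ at $\lambda_kR^k(u_k,-1,0)$, with $\lambda_k,u_k>0$, and later reaches $P_{k+1}$. Let $p_k\lambda_k$ and $q_k\lambda_k$ be the times spent with $\pi=1$ in $P_k$ and $Q_k$. By (3.2), the visit to $P_k$ lasts $\lambda_k$ and ends at $\lambda_kR^k(u_k+4+p_k,0,-4)$. The visit to $Q_k$ lasts $\lambda_k(u_k+4+p_k)$. Hence
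$$\frac{\lambda_{k+1}}{\lambda_k}=3-\frac{u_k+p_k}4>0,\qquad u_{k+1}=\frac{u_k+4+p_k+q_k}{3-(u_k+p_k)/4}.$$
It follows that $0<u_k<12$ and
$$u_{k+1}-u_k\ge\frac13\Big(\frac{(u_k-4)^2}4+p_k+q_k\Big).\tag{6.3}$$

Suppose the number of visits is unbounded over all such trajectories. Then for each $K$ there is a stretch of a trajectory, indexed by $-K\le k\le K$ and centered at a visit to $P_0$, along which $u_k$ increases by less than $1/K$. Rescale it so that $\lambda_0=1$, and shift time so that the central visit begins at $t=9$.

As $K\to\infty$, inequality (6.3) gives $u_k\to4$, $p_k\to0$, $q_k\to0$, and $\lambda_k\to2^k$ for each fixed $k$. So the clocks converge to (3.3) uniformly on compact subsets of $(0,\infty)$. Once $p_0,p_1<1$, every data coordinate is negative at some time in the central visit to $P_0$ and positive at some time in the next visit to $P_1$. The data are therefore uniformly bounded on each compact time interval, and so are the numbers of events. Lemma 5.1(1) and a diagonal argument produce a faithful trajectory. By Step 3 and Lemma 6.2, the machine is immortal.

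For a mortal machine, then, the number of events is bounded. Lemma 5.2 applies with $U=\mathbb R^n$. Its selection functions are linear here, so by scaling the flow is globally continuous and piecewise linear. Since there is no sliding, its trajectories are all the Filippov solutions.

The undecidability assertions now follow from Hooper's theorem. ∎

**Remark 6.4.** The $EC^r$ and AUSO conditions are finite Boolean combinations of inequalities in the data $(\eta,\Gamma)$. By Theorem 6.3, for $n=1100$ no finite Boolean combination of polynomial inequalities with rational coefficients is necessary and sufficient for a flow to exist.

## 7. Conclusion

For vector fields that cross their surfaces of discontinuity transversally, the crossing directions guarantee a $PC^r$ flow exactly when they form an acyclic unique sink orientation. The B-derivative calculus of [4, 5] extends to this whole class, although polynomial-time evaluation does not unless P = PSPACE. Once directed cycles are allowed, existence of a flow depends on magnitudes and is undecidable in a fixed dimension. We do not know the least such dimension, or whether every cyclic USO admits magnitudes that yield a continuous flow.
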